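# Optimal Discrepancy and Coresets for Total Variation Regularized Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsushima (2018) proved that generalized additive models with $p$ features and bounded total variation have Rademacher complexity $O(\sqrt{\log p/m})$ under every Lipschitz loss. Thus $m$ independent examples represent the risks of all predictors to that accuracy. We determine how far this bound can be improved when the signs, or the examples, are chosen as well as possible. For fixed $p$, the optimal rate is $\Theta(m^{-1/2-1/(2p+2)})$ for Lipschitz losses and, if $p\ge2$, $\Theta(m^{-1/2-1/(2p)})$ for convex Lipschitz losses. The hinge loss attains the second rate, and does so uniformly in $p$ up to logarithmic factors. The lower bounds also hold for arbitrary real weights and for arbitrary $m$-bit summaries. For finitely many labels and losses of smoothness $s>1/2$, the optimal exponent is $\min\{1,\frac12+\frac{2s-1}{2p}\}$.

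## 1 Introduction

A generalized additive model (GAM) predicts a label from $x\in\mathbb R^p$ by a function
$$f(x)=\sum_{j\in[p]}f_j(x_j),\qquad [p]=\{1,\dots,p\}.$$
Matsushima (2018) studied the class obtained by bounding the total variation (TV) of the weight functions $f_j$.

**Definition 1.** For compactly supported $g:\mathbb R\to\mathbb R$, let ${\rm TV}(g)$ be the supremum of $\sum_k|g(t_{k+1})-g(t_k)|$ over increasing sequences. The class ${\rm GAM}_p(C)$ consists of the predictors whose weight functions are compactly supported and satisfy $\sum_j{\rm TV}(f_j)\le C$.

These predictors take values in $[-C/2,C/2]$. We center a loss $\ell:\mathbb R\times Y\to\mathbb R$ by setting $\bar\ell(u,y)=\ell(u,y)-\ell(0,y)$, which changes neither minimizers nor excess risks. A loss is called Lipschitz or convex if it is so in $u$ for every $y$.

**Definition 2.** For a finitely supported signed measure $\mu$ on $\mathbb R^p\times Y$, let
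$$\|\mu\|=\sup_{f\in{\rm GAM}_p(C)}\Big|\int\bar\ell(f(x),y)\,d\mu\Big|,\qquad \|\mu\|_1=\sum_z|\mu(z)|.$$

Up to an absolute constant $c$, Matsushima's main theorem says that for a $\rho$-Lipschitz loss, any examples $z_i=(x_i,y_i)$ and independent random signs $\sigma_i$,
$$\mathbb E\Big\|\frac1m\sum_{i\in[m]}\sigma_i\delta_{z_i}\Big\|\le c\rho C\sqrt{\frac{\log 2p}{m}}.\tag{1}$$
The same bound follows for the expected distance between a distribution and an i.i.d. sample from it. For random samples the order $m^{-1/2}$ is unavoidable. When a large data set is to be replaced by a small one (a *coreset*), however, the sample can be chosen. We ask how much that choice can gain.

**Definition 3.** The symbol $\mathcal E_m(\ell)$ denotes any one of
$$\sup_{z_1,\dots,z_m}\ \min_{\sigma\in\{\pm1\}^m}\Big\|\frac1m\sum_i\sigma_i\delta_{z_i}\Big\|,\qquad
\sup_P\ \min_{z_i}\Big\|P-\frac1m\sum_{i}\delta_{z_i}\Big\|,\qquad
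\sup_P\ \inf_{z_i,w_i}\Big\|P-\sum_{i}w_i\delta_{z_i}\Big\|.$$
In the last two expressions, $P$ is a finitely supported distribution, $z_1,\dots,z_m$ lie in its support, and the weights $w_i$ are real. Every statement about $\mathcal E_m$ holds for all three quantities.

Our main theorem (Theorem 1) gives the exact order of $\mathcal E_m$ under the hypotheses of (1). The best choice gains a factor of order $m^{1/(2p+2)}$, and in general no more. For convex losses the gain is $m^{1/(2p)}$, so convexity is worth exactly one feature. In particular, for the hinge loss $(1-uy)_+$ with $y\in\{\pm1\}$, the optimal coreset of accuracy $\varepsilon$ has
$$\Theta\big(\varepsilon^{-2p/(p+1)}\big)$$
points when $p\ge2$ and $C\ge4$ are fixed. The best earlier bounds we know are $O(\varepsilon^{-2})$, from (1), and the exponent $2p/(p+3)$ for the subclass of linear predictors.

Section 2 collects four properties of the problem. Section 3 constructs good signs and hard data sets. Section 4 proves the main theorem and its extensions to growing $p$ and to smooth losses. Section 5 discusses earlier work and the remaining gaps.

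Throughout, $c$ and $c'$ are positive absolute constants. Unless stated otherwise, $\lesssim$ and $\gtrsim$ hide constants that depend only on $p$. Replacing $\ell(u,y)$ by $\ell(Cu,y)/(\rho C)$ reduces any Lipschitz loss to the case $\rho=C=1$.

## 2 Properties of the Loss Class

We begin by rounding predictors. Let $f\in{\rm GAM}_p(1)$. Since $f_j$ has compact support, its Jordan decomposition $f_j=f_j^+-f_j^-$ has nondecreasing parts with values in $[0,{\rm TV}(f_j)/2]$. For $k\ge0$, put
$$f_j^k=2^{-k}\big(\lfloor2^kf_j^+\rfloor-\lfloor2^kf_j^-\rfloor\big),\qquad b_j^k=\lfloor2^kf_j^+\rfloor+\lfloor2^kf_j^-\rfloor,\qquad f^k(x)=\sum_jf_j^k(x_j).$$
By convention, $f_j^{k-1}=0$ when $k=0$.

**Property 1.**

1. We have $f_j^0=0$, $\ |f_j^k|\le{\rm TV}(f_j)/2$, $\ |f_j^k-f_j|\le2^{-k}$ and $|f_j^k-f_j^{k-1}|\le2^{-k}$.
2. The function $b_j^k$ is nondecreasing and takes integer values in $[0,2^k{\rm TV}(f_j)]$.
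3. We have $(f_j^k,f_j^{k-1})=\pi\circ b_j^k$, where $\pi$ belongs to a fixed list of at most $2^{2^k}$ maps on $\{0,\dots,2^k\}$.

*Proof.* The first two claims follow from the definitions. The pair $(\lfloor2^kf_j^+\rfloor,\lfloor2^kf_j^-\rfloor)$ stays on one up-right lattice path of $2^k$ steps from the origin, and $b_j^k$ is its position on that path. There are $2^{2^k}$ such paths. Halving the pair and rounding down gives the pair at level $k-1$. ∎

Next, the standard halving argument (Matoušek, Welzl and Wernisch, 1993) turns good signs into good samples.

**Property 2.** Let $|\bar\ell|\le M$ on $[-C/2,C/2]\times Y$. Suppose that for every $n\ge m$, any $n$ examples admit signs with
$$\Big\|\sum_i\sigma_i\delta_{z_i}\Big\|+M\Big|\sum_i\sigma_i\Big|\le n\varphi(n).$$
Then $\mathcal E_m(\ell)\le\sum_{t\ge0}\varphi(2^tm)$.

*Proof.* The first quantity in Definition 3 is at most $\varphi(m)$, and the third is at most the second. For even $n$, flipping $|\sum_i\sigma_i|/2$ signs balances them and changes the norm by at most $M|\sum_i\sigma_i|$. The uniform distribution on the positive half is then within $\varphi(n)$ of the uniform distribution on all $n$ examples. For large $t$, some multiset of $2^tm$ points from the support of $P$ approximates $P$ as closely as we wish. Halve it $t$ times. ∎

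The lower bounds come from the next property. Although the predictor is additive, a nonlinear loss lets it test products of functions of the individual features.

**Property 3.** Let $1\le d\le p$, $X=[K_1]\times\dots\times[K_d]\times\{1\}^{p-d}$ and $N=|X|$. Let $u\in\mathbb R$ and $h>0$ satisfy
$$2|u|+2h\sum_jK_j\le C.\tag{2}$$
With $\tau$ uniform on $\{\pm1\}^d$, put $\hat\ell(y)=\mathbb E\big[\tau_1\cdots\tau_d\,\ell(u+h\sum_j\tau_j,y)\big]$. Then every $\mu$ on $X\times Y$ satisfies
$$\|\mu\|\ge c\,d^{-1/2}N^{-\frac12+\frac1{2d}}\sum_{x\in X}\Big|\sum_y\hat\ell(y)\mu(x,y)\Big|.$$

*Proof.* Fix functions $\chi_j:[K_j]\to\{\pm1\}$. The function $f_\tau(x)=u+h\sum_j\tau_j\chi_j(x_j)$ extends from $X$ to a member of ${\rm GAM}_p(C)$. Indeed, as compactly supported step functions, the constant has variation $2|u|$ and the $j$-th summand has variation at most $2hK_j$. Substituting $\tau_j\chi_j(x_j)$ for $\tau_j$ gives
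$$\mathbb E\big[\tau_1\cdots\tau_d\,\bar\ell(f_\tau(x),y)\big]=\hat\ell(y)\prod_j\chi_j(x_j).$$
With $F(x)=\sum_y\hat\ell(y)\mu(x,y)$, it follows that
$$\|\mu\|\ge\max_\chi\Big|\sum_xF(x)\prod_j\chi_j(x_j)\Big|.$$
The real multilinear Bohnenblust–Hille inequality bounds this maximum below by $c\,d^{-0.365}\|F\|_{2d/(d+1)}$ (Bayart, Pellegrino and Seoane-Sepúlveda, 2014, Corollary 3.3). Hölder's inequality gives $\|F\|_{2d/(d+1)}\ge N^{-\frac12+\frac1{2d}}\|F\|_1$. ∎

Call a finite set $Z$ of examples *$\eta$-hard* if $\|\mu\|\ge\eta\|\mu\|_1$ for every signed measure $\mu$ on $Z$.

**Property 4.** If some $\eta$-hard set has at least $2m$ points, then $\mathcal E_m(\ell)\ge\eta/2$.

*Proof.* For the first quantity, take $m$ distinct points of the set. For the other two, let $P$ be uniform on it. Any $m$ points miss at least half of the mass of $P$. ∎

## 3 Technical Lemmas

For a matrix $M$, let $\gamma_2(M)$ be the least $t$ for which $M(i,u)=\langle\xi_i,\omega_u\rangle$ with Euclidean vectors satisfying $\|\xi_i\|_2\le1$ and $\|\omega_u\|_2\le t$. This is a norm on matrices. We write $M_B$ for the submatrix with rows in $B$.

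We use one theorem from discrepancy theory (Bansal, Dadush, Garg and Lovett, 2018, Theorem 1.3). For any vectors $v_1,\dots,v_n$ of Euclidean norm at most one, there are random, generally dependent, signs such that
$$\mathbb E\exp\Big\langle\theta,\sum_i\sigma_iv_i\Big\rangle\le\exp(20\|\theta\|_2^2)\quad\text{for all }\theta.\tag{3}$$
By projecting onto the span of the $v_i$, this holds in any Hilbert space.

Our first lemma balances step functions at all resolutions with a single choice of signs. Its overhead depends only on the distance from a preferred resolution $\lambda$, which is what avoids factors of $\log n$. For $a\in\mathbb Z_{\ge0}^p$, write
$$|a|=\sum_ja_j,\qquad A=\max_ja_j,\qquad D=1+\max_j|a_j-\lambda|.$$

**Lemma 1.** Fix $x_1,\dots,x_n\in\mathbb R^p$ and $\lambda\ge0$. For each $a$ in a subset of $\mathbb Z_{\ge0}^p$, suppose we are given:

- a matrix $M^a\in[-1,1]^{[n]\times U_a}$, with $U_a$ finite;
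- a family of at most $2^{p2^A}$ *tables* $T:\prod_j\{0,\dots,2^{a_j}\}\to U_a$;
- a number $S_a\ge n2^{-2pD}$ such that $\sum_B\gamma_2(M_B^a)^2\le tS_a$ for every $t\ge1$ and every partition of $[n]$ into at most $t2^{|a|}$ parts $B$.

Let $G_a$ be the set of vectors
$$g_i=M^a\big(i,T(b_1(x_{i1}),\dots,b_p(x_{ip}))\big),\qquad i\in[n],$$
where $T$ is one of the tables and each $b_j:\mathbb R\to\{0,\dots,2^{a_j}\}$ is nondecreasing. Then there are random signs with $\mathbb E|\sum_i\sigma_i|\lesssim1$ and, for every $a$,
$$\mathbb E\max_{g\in G_a}|\langle\sigma,g\rangle|\lesssim D^{3p}\,2^{A/2}\min(n,S_a)^{1/2}.$$

*Proof.* Let $\nu=\lceil\log_2n\rceil$. In each coordinate, move the points to distinct elements of $2^{-\nu}\mathbb Z\cap[0,1)$, keeping their order and breaking ties arbitrarily. This can only enlarge $G_a$.

*The signs.* Put $w_a=\prod_j(1+|a_j-\lambda|)^{-1}$ for all $a\in\mathbb Z_{\ge0}^p$, so that $\sum_aw_a^2\lesssim1$. A dyadic box of level $J\in\mathbb Z_{\ge0}^p$ is a product of half-open dyadic intervals of lengths $2^{-J_j}$. We also use $B$ for the set of indices of the points in a box $B$.

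For each $a$ and each occupied dyadic box $B$, fix an optimal factorization $M_B^a(i,u)=\langle\xi_i^{a,B},\omega_u^{a,B}\rangle$. Place these factorizations in mutually orthogonal spaces, and define
$$v_i=1\oplus e_i\oplus\bigoplus_a\bigoplus_{B\ni x_i}w_aw_{J(B)}\,\xi_i^{a,B},$$
where $e_i$ is the $i$-th basis vector of $\mathbb R^n$ and all remaining components are zero. Each point lies in one box of each level, so $\|v_i\|_2^2\le2+(\sum_aw_a^2)^2\lesssim1$.

Apply (3) to the rescaled vectors. The first component gives $\mathbb E|\sum_i\sigma_i|\lesssim1$. Say that $g\in\mathbb R^n$ has *cost* at most $r$ if $g_i=\langle\theta,v_i\rangle$ for all $i$, for some $\theta$ with $\|\theta\|_2\le r$. The second component shows that the cost is always at most $\|g\|_2$. For a finite set $G$ of vectors of cost at most $r$, the subgaussian maximal inequality gives
$$\mathbb E\max_{g\in G}|\langle\sigma,g\rangle|\lesssim r\sqrt{\log(2|G|)}.\tag{4}$$

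*Rounding the jump locations.* Fix $a$. For $g\in G_a$ and $k\ge A$, define $g^{(k)}$ by replacing each $b_j(t)$ with $b_j(2^{-k}\lfloor2^kt\rfloor)$. Then $g^{(k)}=g$ for $k\ge\nu$. The vectors $g^{(A)},\dots,g^{(k)}$ are determined by $T$ and the values of the $b_j$ on $2^k$ grid points. The logarithm of the number of possibilities is at most
$$\log\bigg[2^{p2^A}\binom{2^k+2^A}{2^A}^p\bigg]\lesssim2^A(1+k-A).\tag{5}$$

Each $b_j$ is nonconstant on at most $2^A$ dyadic intervals of length $2^{-k}$. For $k<\nu$, each such interval contains at most $2^{\nu-k}\le2n2^{-k}$ points. Hence $\|g^{(k+1)}-g^{(k)}\|_2^2\lesssim n2^{A-k}$. Set $L=A+\lceil2pD\rceil$. By (4) and (5),
$$\mathbb E\max_g|\langle\sigma,g-g^{(L)}\rangle|\lesssim\sum_{k\ge L}\sqrt{n2^{A-k}\,2^A(2+k-A)}\lesssim\sqrt{2^AD\,n2^{-2pD}}.$$
This is within the claimed bound, because $n2^{-2pD}\le\min(n,S_a)$.

*The rounded vector.* In coordinate $j$, start from the dyadic intervals of length $2^{-a_j}$. Repeatedly bisect every interval on which $t\mapsto b_j(2^{-L}\lfloor2^Lt\rfloor)$ is nonconstant. At most $2^{a_j}$ intervals are bisected at each level, and the process stops by level $L$. It therefore produces at most $2^{a_j}(1+L-a_j)\lesssim2^{a_j}D$ intervals.

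Their products partition $[0,1)^p$ into $\lesssim D^p2^{|a|}$ dyadic boxes. Each box $B$ has levels $J_j\in[a_j,L]$, so $(w_aw_{J(B)})^{-2}\lesssim D^{4p}$. On $B$, the vector $g^{(L)}$ agrees with a single column $u(B)$ of $M^a$. Let $\theta$ have component $\omega^{a,B}_{u(B)}/(w_aw_{J(B)})$ for each occupied box of this partition, and zero elsewhere. Then $g^{(L)}_i=\langle\theta,v_i\rangle$ and
$$\|\theta\|_2^2\lesssim D^{4p}\sum_B\gamma_2(M_B^a)^2\lesssim D^{5p}S_a.$$
The cost of $g^{(L)}$ is also at most $\sqrt n$. Now (4) and (5) give
$$\mathbb E\max_g|\langle\sigma,g^{(L)}\rangle|\lesssim D^{(5p+1)/2}2^{A/2}\min(n,S_a)^{1/2},$$
and $(5p+1)/2\le3p$. ∎

The second lemma provides the matching examples.

**Lemma 2.** There is an $\eta$-hard set of $N$ points in each of the following cases.

1. The loss is the hinge loss, $C\ge4$, $N=2^\nu$ with $\nu\ge1$, and $\eta=cC\min(p,\nu)^{-2}N^{-\frac12-\frac1{2p}}$.
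2. The loss is $(1-uy)_+^s$, $C\ge4$, $N=2^\nu$, and $\eta=c_{p,s}C^sN^{-\frac12-\frac{2s-1}{2p}}$ with $c_{p,s}>0$.
3. The loss is a certain bounded, nonnegative, $1$-Lipschitz loss with countably many labels, which does not depend on $N$. Here $C=1$, $N=K^{p+1}$ with $K\ge1$, and $\eta\gtrsim N^{-\frac12-\frac1{2p+2}}$.

*Proof.* *Case 1.* Let $d=\min(p,\nu)$. Choose powers of two $K_j\le2N^{1/d}$ with product $N$, and give every point of the grid $X$ the label $1$. Put $h=C/(12dN^{1/d})$. Every $u$ with $|u-1|\le dh$ satisfies (2), because
$$2|u|+2h\sum_jK_j\le\frac C2+\frac C6+\frac C3=C.$$

Take $u=1$ for even $d$ and $u=1-h$ for odd $d$. When exactly $k$ of the $\tau_j$ are positive, the loss equals $2h(\lceil d/2\rceil-k)_+$. Thus $2^d\hat\ell(1)$ is the $d$-th forward difference of this sequence at $k=0$. The second difference equals $2h$ at $k=\lceil d/2\rceil-1$ and vanishes elsewhere. For $d\ge2$ we obtain
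$$|\hat\ell(1)|=2^{1-d}h\binom{d-2}{\lceil d/2\rceil-1}\ge\frac{ch}{\sqrt d},$$
and for $d=1$ we have $|\hat\ell(1)|=h$. Property 3 gives $\eta\ge cCd^{-2}N^{-\frac12-\frac1{2d}}$. If $d<p$, then $N^{-1/(2d)}=2^{-1/2}$, so the claim holds in that case too.

*Case 2.* Use the same construction with $d=p$ and $u=1+(p-2)h$. The loss is nonzero only when all $\tau_j=-1$, so $|\hat\ell(1)|=2^{-p}(2h)^s$. Apply Property 3.

*Case 3.* For each $K$, let $R=100K$. We need a matrix $H\in\{\pm1\}^{R\times K}$, of the kind that goes back to Kashin (1977), with
$$\frac1R\|Hw\|_1\ge\frac12\|w\|_2\quad\text{for all }w\in\mathbb R^K.\tag{6}$$
To find one, take independent random entries. For a unit vector $w$, Khinchin's inequality shows that the left side has mean at least $1/\sqrt2$. By symmetrization and contraction, the largest shortfall below the mean, over all unit vectors, has expectation at most $2\sqrt{K/R}=1/5$. Hence some $H$ satisfies (6).

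Put $h=1/(1000pK)$ and $t_r=(2p+2)hr$. Introduce labels $(K,y)$ for $y\in[K]$, with
$$\ell(t,(K,y))=h+\sum_{r\in[R]}H_{ry}\,(h-|t-t_r|)_+.$$
The summands have disjoint supports, so this function is $1$-Lipschitz with values in $[0,2h]$. Taking all $K$ together defines a single loss.

Let $Z$ consist of all points of $[K]^p$ with all $K$ labels $(K,y)$. For $r\in[R]$, apply Property 3 with $d=p$ and $u=t_r-ph$. The left side of (2) is at most $802pKh<1$. The loss is evaluated at $t_r,t_r-2h,\dots,t_r-2ph$, and it differs from $h$ only at $t_r$. Hence $\hat\ell(K,y)=2^{-p}hH_{ry}$. Averaging the resulting bounds over $r$ and using (6), we get
$$\|\mu\|\gtrsim K^{-\frac{p+1}2}\sum_x\frac1R\|H\mu(x,\cdot)\|_1\gtrsim K^{-\frac{p+1}2}\sum_x\|\mu(x,\cdot)\|_2\ge K^{-\frac{p+2}2}\|\mu\|_1.$$
Since $N=K^{p+1}$, this is the claim. ∎

## 4 Main Result

**Theorem 1.** Let $\ell$ be $\rho$-Lipschitz, with an arbitrary label set $Y$.

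1. For all $p,m\ge1$,
$$\mathcal E_m(\ell)\lesssim\rho C\,m^{-\frac12-\frac1{2p+2}}.$$
For every $p,\rho,C$, there is a bounded nonnegative loss for which the reverse inequality holds for all $m$.

2. If $p\ge2$ and $\ell$ is convex, then
$$\mathcal E_m(\ell)\lesssim\rho C\,m^{-\frac12-\frac1{2p}}.$$
The same holds without convexity when $Y$ is finite, with a constant that also depends on $|Y|$. For the hinge loss and $C\ge4$, the reverse inequality holds for all $m$.

*Proof.* The lower bounds follow from Property 4 and Lemma 2 with $2m\le N\lesssim m$.

For the upper bounds, assume $\rho=C=1$ and fix $n$ examples. Let $q=p+1$ in part 1 and $q=p$ in part 2, and put $\lambda=(\log_2n)/q$. We apply Lemma 1 to the indices $a=(k,\dots,k)$ with $k\ge1$, for which $D=1+|k-\lambda|$.

Let $U_a$ consist of the pairs $u,u'\in2^{-k}\mathbb Z\cap[-\frac12,\frac12]$ with $|u-u'|\le p2^{-k}$. Define
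$$M^a(i,(u,u'))=\frac{2^k}p\big(\ell(u,y_i)-\ell(u',y_i)\big)\in[-1,1].$$
By Property 1, the pair $(f^k(x),f^{k-1}(x))$ lies in $U_a$ and equals $T(b_1^k(x_1),\dots,b_p^k(x_p))$ for one of at most $2^{p2^k}$ tables. Table entries outside $U_a$ are never used and may be reset arbitrarily. Telescoping gives
$$\big(\bar\ell(f(x_i),y_i)\big)_{i\in[n]}=\sum_{k\ge1}p2^{-k}g_k,\qquad g_k\in G_{(k,\dots,k)}.\tag{7}$$

To choose $S_a$, consider the matrix of slopes
$$W(i,u)=2^k\big(\ell(u+2^{-k},y_i)-\ell(u,y_i)\big),\qquad u\in2^{-k}\mathbb Z\cap[-\tfrac12,\tfrac12).$$
Every column of $M^a$ is $1/p$ times a signed sum of at most $p$ columns of $W$. Therefore $\gamma_2(M_B^a)\le\gamma_2(W_B)$. There are three cases.

*General losses.* The matrix $W$ has $2^k$ columns and entries in $[-1,1]$, so $\gamma_2(W_B)^2\le2^k$. Take $S_a=2^{(p+1)k}$.

*Finitely many labels.* The matrix $W$ has at most $|Y|$ distinct rows, so $\gamma_2(W_B)^2\le|Y|$. Take $S_a=|Y|2^{pk}$.

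*Convex losses.* Each row of $W$ is nondecreasing. Write
$$W(i,u)=-1+\int_{-1}^1\mathbf 1[W(i,u)>t]\,dt.$$
For fixed $t$, the columns of the indicator matrix are nested subsets of $B$, so they become initial segments after the rows are reordered. Each segment is a disjoint union of at most $1+\log_2|B|$ dyadic blocks. Each row lies in at most that many dyadic blocks of size at most $|B|$. Factoring through these blocks and integrating over $t$ gives $\gamma_2(W_B)\le3+2\log_2|B|$.

Let $r=\max(1,n2^{-pk})$. Since $r\le2^{pD}$, we have $\gamma_2(W_B)^2\lesssim D^2+|B|/r$. The sum over at most $t2^{pk}$ parts is thus $\lesssim tD^22^{pk}+n/r\lesssim tD^22^{pk}$. Take $S_a$ to be a sufficiently large multiple of $D^22^{pk}$.

In every case, $n2^{-2pD}\le2^{qk}\le S_a\lesssim D^22^{qk}$. Lemma 1 and (7) now give
$$\begin{aligned}\mathbb E\Big\|\sum_i\sigma_i\delta_{z_i}\Big\|&\lesssim\sum_{k\ge1}D^{3p+1}\,2^{-k/2}\,2^{q\min(k,\lambda)/2}\\&\le2^{(q-1)\lambda/2}\sum_{k\ge1}(1+|k-\lambda|)^{3p+1}2^{-|k-\lambda|/2}\ \lesssim\ n^{\frac12-\frac1{2q}}.\end{aligned}$$
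The second line uses $q\ge2$. Since also $\mathbb E|\sum_i\sigma_i|\lesssim1$, Property 2 applies with $\varphi(n)\lesssim n^{-\frac12-\frac1{2q}}$. ∎

The bound (1) is of most interest when $p$ is large. For the hinge loss, our rate remains valid in that regime up to logarithms.

**Theorem 2.** For the hinge loss, $C\ge4$ and all $m,p\ge1$,
$$\frac{c}{\log^2(2m)}\ \le\ \frac{\mathcal E_m(\ell)}{C\,m^{-\frac12-\frac1{2p}}}\ \le\ c'\Big(\log^3(2m)+\sqrt{\log2p}\Big).$$

*Proof.* The lower bound follows from Lemma 2 and Property 4 with $2m\le N<4m$. For the upper bound, rescale to $\rho=C=1$. If $p>\log_2m$, then $m^{-1/(2p)}\ge2^{-1/2}$, and (1) together with Property 2 suffices.

Suppose that $p\le\log_2m$, and fix $n\ge m$ examples. Given $r\ge2$ examples with the same label, let $K=\lfloor(r/2)^{1/p}\rfloor$. Along each coordinate, split them into $K$ groups of consecutive ranks, each of size at most $\lceil r/K\rceil\le8r^{1-1/p}$. Pair the examples within each of the $K^p$ cells. At most $r/2$ remain unpaired. A threshold in one coordinate splits at most one group, so it separates at most $8r^{1-1/p}$ pairs.

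Repeat on the remaining examples, for both labels. All but at most two examples become paired, and each threshold separates at most $\kappa=cn^{1-1/p}\log(2n)$ pairs. Give the two members of each pair opposite random signs, independently across pairs. Give the unpaired examples the sign $+1$.

Consider the vectors with entries $\ell(f^k(x_i),y_i)-\ell(f^{k-1}(x_i),y_i)$, which are bounded by $p2^{-k}$. The functions $\lfloor2^kf_j^\pm\rfloor$ have at most $2^k$ unit jumps in total. Hence there are at most $(2pn+1)^{2^k}$ such vectors, and each takes unequal values on at most $2^k\kappa$ pairs. By the subgaussian maximal inequality, the expected maximum of their absolute signed sums is at most
$$cp2^{-k}\sqrt{2^k\kappa}\,\sqrt{2^k\log(2pn+1)}=cp\sqrt{\kappa\log(2pn+1)}.$$
Sum over $k\le\lceil\log_2n\rceil$. By Property 1, the remaining rounding error contributes at most $p$. Since $p\le\log_2n$, the total is at most $cn^{\frac12-\frac1{2p}}\log^3(2n)$. Apply Property 2. ∎

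Smoothness of the loss does not improve the order $m^{-1/2}$ for an i.i.d. sample, but it does help a chosen sample. Write $s=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$. We call $\ell$ *$s$-smooth* if each $\ell(\cdot,y)$ has an $\alpha$-Hölder $r$-th derivative on $[-C/2,C/2]$.

**Theorem 3.** Let $Y$ be finite and let $\ell$ be $s$-smooth with $s>1/2$. Allow constants to depend on $p,s,C$ and $\ell$.

1. If $s<(p+1)/2$, then $\mathcal E_m(\ell)\lesssim m^{-\frac12-\frac{2s-1}{2p}}$. The reverse inequality holds for the loss $(1-uy)_+^s$ when $C\ge4$.
2. If $s\ge(p+1)/2$, then $\mathcal E_m(\ell)\lesssim\log^{4p}(2m)/m$. Moreover, $\mathcal E_m(\ell)\gtrsim1/m$ unless $\bar\ell$ vanishes on $[-C/2,C/2]\times Y$.

*Proof.* The first lower bound follows from Lemma 2 and Property 4. For the second, choose $|u|\le C/2$ and $y$ with $\bar\ell(u,y)\ne0$. Take $2m$ examples with label $y$ and distinct first coordinates. A predictor can equal $u$ on any one of them and vanish on the others. Thus $\|\mu\|\gtrsim\max_z|\mu(z)|$ on this set, and the argument of Property 4 gives the bound $1/m$.

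For the upper bounds we may assume that $C=1$ and $s\le(p+1)/2$, so that $r<p$. Fix $n$ examples and put $\lambda=(\log_2n)/p$. For $a\in\mathbb Z_{\ge0}^p$, define
$$\Delta_a(x,y)=\sum_{e\in\{0,1\}^p,\ e\le a}(-1)^{|e|}\,\bar\ell\Big(\sum_jf_j^{a_j-e_j}(x_j),y\Big).$$
The sum over $a\in\{0,\dots,k\}^p$ telescopes to $\bar\ell(f^k(x),y)$, which tends to $\bar\ell(f(x),y)$.

The term $\Delta_a$ is an iterated difference of $\bar\ell$, with one step of length at most $2^{-a_j}$ for each $a_j\ge1$. All its arguments lie in $[-\frac12,\frac12]$. Order the coordinates so that $a_1\ge\dots\ge a_p$. Write the first $r$ differences as integrals of the $r$-th derivative, apply the Hölder condition to the next one, and use the triangle inequality for the rest. This gives
$$|\Delta_a|\lesssim2^{-(a_1+\dots+a_r+\alpha a_{r+1})}.$$
If there are at most $r$ differences, boundedness of the derivatives gives the same estimate.

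We have $a_1+\dots+a_r+\alpha a_{r+1}\ge\sum_jt_ja_j$ for every $t\in[0,1]^p$ with $\sum_jt_j=s$. Put
$$\beta=\frac{2s-1}{2p}\in(0,\tfrac12],\qquad\zeta=\frac{\min(\beta,\frac12-\beta)}p.$$
Taking $t_1=\frac12+\beta+(p-1)\zeta$ and $t_j=\beta-\zeta$ for $j\ge2$ yields
$$|\Delta_a|\lesssim2^{-A/2-\beta|a|-\zeta(pA-|a|)}.\tag{8}$$

Let $U_a$ be the finite set of all possible tuples $(f_j^{a_j}(x_j),f_j^{a_j-1}(x_j))_{j\in[p]}$. Such a tuple and a label determine $\Delta_a$. Dividing by the bound (8), including its constant, defines a matrix $M^a$ with entries in $[-1,1]$ and at most $|Y|$ distinct rows. Property 1 supplies the tables, and we may take $S_a=|Y|2^{|a|}\ge n2^{-pD}$. Lemma 1 gives
$$\mathbb E\Big\|\sum_i\sigma_i\delta_{z_i}\Big\|\lesssim\sum_aD^{3p}\,2^{-\beta|a|-\zeta(pA-|a|)}\min(n,2^{|a|})^{1/2}.$$

Suppose that $\beta<1/2$, so that $\zeta>0$. We have
$$2^{-\beta|a|}\min(n,2^{|a|})^{1/2}\le n^{\frac12-\beta}2^{-\zeta\left||a|-p\lambda\right|},\qquad D-1\le(pA-|a|)+\big||a|-p\lambda\big|.$$
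The sum is therefore at most $n^{\frac12-\beta}\sum_aD^{3p}2^{-\zeta(D-1)}\lesssim n^{\frac12-\beta}$.

If $\beta=1/2$, the sum equals $\sum_aD^{3p}\min(1,n2^{-|a|})^{1/2}\lesssim\log^{4p}(2n)$. Property 2 completes both cases. ∎

In particular, the logistic loss has rate $1/m$ up to logarithms for fixed $p$ and $C$. Our last result shows that the lower bounds cannot be avoided by storing something other than examples.

**Corollary 1.** Suppose that every finitely supported distribution $P$ is encoded deterministically in $m$ bits, from which $\int\bar\ell(f(x),y)\,dP$ can be recovered within $\varepsilon$ for all $f\in{\rm GAM}_p(C)$. Then, for the losses of Lemma 2, $\varepsilon$ obeys the lower bounds of Theorems 1 and 2 and of part 1 of Theorem 3, up to constants.

*Proof.* Take the $\eta$-hard set of Lemma 2 with the least admissible even $N>16m$, and divide it into pairs. A binary string of length $N/2$ selects one point from each pair. By the Varshamov–Gilbert bound, there are at least $2^{N/16}>2^m$ strings at mutual Hamming distance at least $N/16$. Two of the corresponding uniform distributions $P,P'$ have the same encoding. Hence $2\varepsilon\ge\|P-P'\|\ge\eta\|P-P'\|_1\ge\eta/4$. ∎

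## 5 Discussion

### 5.1 Related Work

Karnin and Liberty (2019) proposed replacing the expectation in the Rademacher complexity by a minimum over signs in order to construct coresets. For GAMs with a *linear* loss, this minimum is essentially the discrepancy of decision stumps. Alon, Gonen, Hazan and Moran (2021) connected discrepancy with boosting. For stumps on $m$ points, da Cunha, Larsen and Zou (2026) derive the bound $O(\sqrt p\log m)$ from a theorem of Spencer, Srinivasan and Tetali on permutations. The proof of (1) passes from linear to Lipschitz losses by contraction. Theorem 1 shows that for optimal signs this step must lose a power of $m$, already with two features.

The closest matching bounds concern linear predictors. Building on work on zonoids by Bourgain, Lindenstrauss and Milman (1989) and Matoušek (1996), Li, Lin and Woodruff (2023) showed that summarizing the hinge risk in fixed dimension $p$ takes space $\tilde\Theta(\varepsilon^{-2p/(p+3)})$. Their lower bound uses spherical harmonics, and Corollary 1 follows their final packing step. Allowing arbitrary weight functions of bounded variation raises the exponent to $2p/(p+1)$.

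Li, Wang and Woodruff (2021) used Fourier analysis on the cube to show that sketches of $\ell_1$ subspace norms need about $\varepsilon^{-2}$ bits once the dimension reaches the order of $\log(1/\varepsilon)$. The range $p\ge\log_2m$ of Theorem 2 exhibits the same phenomenon.

For very smooth losses, the classical route to a rate near $1/m$ is to bound the Hardy–Krause variation of the composition (see Basu and Owen, 2016). That route uses $p$ derivatives of the loss. Theorem 3 shows that the exact threshold is $(p+1)/2$.

Several of our tools are borrowed. Araújo and Pellegrino (2019) applied the Bohnenblust–Hille inequality to sign arrays in the Gale–Berlekamp game. Factorization norms for boxes are studied by Matoušek, Nikolov and Talwar (2020), and subgaussian colorings of dyadic boxes by Bansal and Jiang (2025). Appending $e_i$ to the balanced vectors is an idea of Harshaw, Sävje, Spielman and Zhang (2024). The pairing in Theorem 2 is an elementary case of the low-crossing matchings of Chazelle and Welzl (1989).

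### 5.2 Tightness

For fixed $p$, both parts of Theorem 1 and part 1 of Theorem 3 are tight up to constants. By Theorem 2, no choice of examples or weights improves (1) for the hinge loss by more than logarithmic factors once $p\ge\log_2m$. We have not determined the logarithmic factors in Theorem 2 or in part 2 of Theorem 3.

Some condition on $C$ is needed in the hinge lower bound. For $C\le2$, the hinge loss is affine on the range of the predictors, and the bound for stumps gives a rate near $1/m$. Matsushima's tightness example has $C=2$, so its hardness comes from random sampling. The sets of Lemma 2 are hard for every method of selection.

Finally, our lower bounds concern the uniform approximation of risks, which is the quantity controlled by (1). Our upper bounds imply that empirical risk minimization on the chosen sample has excess risk at most $2\mathcal E_m(\ell)$. Choosing that sample requires access to the full data set, so this is consistent with the statistical lower bound for learning from $m$ independent examples.
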